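\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\jx}{\langle\xi\rangle}

\begin{document}

\title[One boundary condition can suffice]{One boundary condition can suffice for biharmonic equations in spectral Barron spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the two clamped boundary conditions need not be independent in the spectral Barron spaces $\B^s$. Let $r,s>1$, and let $\Omega\subset\R^d$ be a small random $C^r$ deformation of any bounded $C^r$ domain. If $r<s+(d-1)/2$, then almost surely the boundary values of every $u\in\B^s(\Omega)$ determine its normal derivative. If $r>s+(d-1)/2$, this fails on every $C^r$ domain. For $s\le r<s+(d-1)/2$ we find the optimal H\"older exponent of the dependence, up to the endpoint.

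Two consequences concern the mixed residual method of Bai, Gai and Lu. First, for noninteger $r>4$, the uniformly loaded clamped plate satisfies their hypothesis $u\in\B^6$ when $r>(d+9)/2$, and almost surely violates it when $r<(d+9)/2$. Second, if $3\le r\le(d+5)/5$, then almost surely their convergence rates for solutions in $\B^6$ remain valid when the normal derivative condition is deleted from the loss.
\end{abstract}

\maketitle

\section{Introduction}
Elliptic equations of fourth order describe the bending of plates and slow viscous flow. They require two boundary conditions. For a clamped plate these are the value and the normal derivative of the solution, and in Sobolev spaces the two can be prescribed independently. A numerical method therefore has to enforce both.

Neural network solvers, such as the deep Ritz method \cite{EY}, physics-informed networks \cite{RPK} and the mixed residual method (MIM) \cite{MIM}, usually do this with penalty terms. To obtain convergence rates that do not deteriorate with the dimension $d$, one restricts the weights of the network and assumes that the solution lies in a space of Barron type \cite{Barron,LTYZ}.

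The validity of that assumption has been studied from both sides. Regularity theorems in spectral Barron spaces hold on $\R^d$ \cite{CLLZ,CHYZ}, and on smooth bounded domains for sufficiently regular data \cite{CLT}. On the other hand, singular boundary data can prevent a harmonic function from belonging to the Barron space of ReLU networks \cite{EW,W}. Bai, Gai and Lu \cite{BGL} treated the clamped biharmonic problem on a domain with sufficiently smooth boundary. They proved that smooth data give a solution in $\B^{4+s}(\Omega)$. For a solution in $\B^6(\Omega)$, they bounded the squared error of MIM by a multiple of $m^{-(\frac12+\frac1{3d})}+n^{-1/4}$, where $m$ is the width and $n$ is the sample size.

In this work we ask how far the smoothness of the boundary can be lowered in the first of these results, and whether both boundary penalties are needed in the second. The answers have a common source. On a typical $C^r$ boundary with $r<s+(d-1)/2$, the trace of a function in $\B^s$, $s>1$, determines its gradient. No differential equation is involved. For $s\le r$ we prove this with the optimal stability exponent, up to the endpoint. It follows that the existence theorem of \cite{BGL} needs about $d/2$ derivatives of the boundary, even for constant data. It also follows that, on typical $C^r$ domains with $3\le r\le(d+5)/5$, MIM converges at the rates of \cite{BGL} without access to the normal derivative.

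It is classical that a function determines its derivatives on a sufficiently irregular set \cite{JW}. That mechanism requires the function to be smoother than the set. Our main range is the opposite one, $s\le r$, where the conclusion is false in $C^s$ and in $H^s$. The closest result in harmonic analysis that we know is due to Goldberg and Stolyarov \cite{GS}. They show that control of a Fourier transform on a smooth curved hypersurface improves the restriction estimates for its derivatives; there the trace does not determine the derivatives. Restrictions of the Fourier algebra to rough manifolds are studied in \cite{MW}. Our threshold is the one suggested by comparing metric entropies in the manner of Kolmogorov and Vitushkin; see \cite{PV} for the entropy of Barron classes. The random domains follow the idea of prevalence \cite{HSY} and resemble the random images of \cite{Ek}. The probabilistic tool comes from the theory of restricted isometries \cite{RV,Bou,HR}.

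Section~\ref{s2} gives the setting and the main results. Section~\ref{s3} proves the trace theorem and applies it to the existence of Barron solutions. Section~\ref{s4} contains the error analysis. Two auxiliary lemmas are proved in the appendices.

\section{Set-up and Main results}\label{s2}

\subsection{Set-up of PDEs and MIM}
Throughout, $d\ge2$ and
\[
D=\frac{d-1}{2}.
\]
Domains $\Omega$ have closure in $(0,1)^d$, and $\Gamma=\partial\Omega$. We write $\|\cdot\|_\Omega$ and $\|\cdot\|_\Gamma$ for the $L^2$ norms. Functions are real-valued, apart from Fourier exponentials and transforms. Constants may depend on $d$, on the domain and on the exponents under discussion.

The clamped problem is
\begin{equation}\label{bvp}
\Delta^2u=f\ \text{ in }\Omega,\qquad u=g,\quad \dn u=h\ \text{ on }\Gamma.
\end{equation}
MIM approximates $(u,\Delta u)$ by a pair $\varphi=(\varphi_0,\varphi_1)$. Fix $\lambda>0$ and define the \emph{reduced loss}
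\begin{equation}\label{loss}
\cL(\varphi)=\|\Delta\varphi_1-f\|_\Omega^2+\|\Delta\varphi_0-\varphi_1\|_\Omega^2+\lambda\|\varphi_0-g\|_\Gamma^2 .
\end{equation}
The loss of \cite{BGL} has the additional term $\lambda\|\dn\varphi_0-h\|_\Gamma^2$. The empirical loss $\cL_n$ replaces the integrals in \eqref{loss} by their unbiased Monte Carlo estimates, using $n$ independent uniform points in $\Omega$ and $n$ on $\Gamma$. Neither $\cL$ nor $\cL_n$ involves $h$.

\subsection{Neural networks and spectral Barron spaces}
For $s\ge0$, the space $\B^s=\B^s(\R^d)$ consists of the functions $u(x)=\int e^{i\xi\cdot x}\hat u(\xi)\,d\xi$ with
\[
\|u\|_{\B^s}=\int\jx^s|\hat u(\xi)|\,d\xi<\infty,\qquad \jx=(1+|\xi|^2)^{1/2}.
\]
The space $\B^s(\Omega)$ of restrictions carries the quotient norm. By the Cauchy--Schwarz inequality, $H^\sigma(\R^d)\subset\B^s$ for $\sigma>s+d/2$. By Peetre's inequality, for a fixed $\chi\in C_c^\infty(\R^d)$,
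\begin{equation}\label{cutoff}
\|\chi e^{i\xi\cdot x}\|_{\B^s}\le C\jx^s,\qquad \|\chi u\|_{\B^s}\le C\|u\|_{\B^s}.
\end{equation}

With $\sigma_3(t)=\max(t,0)^3$, we use the networks of \cite{BGL}, taking the bias interval closed so that minimizers exist:
\[
\mathcal F_m(B)=\Big\{\sum_{i=1}^m\gamma_i\sigma_3(\omega_i\cdot x+t_i):\ |\omega_i|_1=1,\ |t_i|\le1,\ \sum_{i=1}^m|\gamma_i|\le B\Big\}.
\]
On $[-2,2]$, the function $\sigma_3$ agrees with a compactly supported function whose fourth derivative is a finite measure. The Fourier transform of the latter is $O(\jx^{-4})$. Hence \eqref{cutoff} gives, uniformly in $m$,
\begin{equation}\label{net}
\|v\|_{\B^s(\Omega)}\le C_sB\qquad\text{for } v\in\mathcal F_m(B),\ 0\le s<3 .
\end{equation}
Direct differentiation also gives $\|v\|_{H^3(\Omega)}\le CB$.

\subsection{Random domains}
Let $r>1$, and let $\Omega_0$ be a $C^r$ domain. For noninteger $r$, $C^r$ denotes the H\"older class. Fix $\beta\in C_c^\infty((-1,1)^d)$ equal to $1$ on $[-\frac12,\frac12]^d$. Let $\zeta_{\ell,k}$ be independent random vectors, uniform in $[-1,1]^d$, and set
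\begin{equation}\label{Phi}
\Phi(x)=x+\sum_{\ell\ge1}\tau_\ell\sum_{k\in\mathbb Z^d}\zeta_{\ell,k}\,\beta(2^\ell x-k),\qquad \tau_\ell=\eta\,\ell^{-2}2^{-r\ell}.
\end{equation}
For every outcome, $\|\Phi-\mathrm{id}\|_{C^r}\le C\eta$. We take $\eta>0$ so small that, for every outcome, $|\nabla\Phi-I|\le\frac12$ and $\Phi(\overline{\Omega_0})\subset(0,1)^d$. Then $\Phi$ is a $C^r$ diffeomorphism.

\begin{definition}
A property holds for \emph{almost every $C^r$ domain} if, for every $\Omega_0$ and every such $\eta$, it holds for $\Omega=\Phi(\Omega_0)$ with probability one.
\end{definition}

Such domains are dense among all $C^r$ domains. For $r\ge2$ they include strongly convex domains arbitrarily close to a ball.

\subsection{Main results}
The first theorem identifies when one clamped datum determines the other.

\begin{theorem}\label{thm1}
Let $r,s>1$.
\begin{enumerate}
\item[(i)] If $r<s+D$, then on almost every $C^r$ domain, every $u\in\B^s(\Omega)$ with $u|_\Gamma=0$ satisfies $\nabla u|_\Gamma=0$. If $r>s+D$, this is false on every $C^r$ domain.
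\item[(ii)] Let $s\le r<s+D$, and put
\[
\kappa_*=\max\Big\{\frac1s,\ \frac r{s+D}\Big\}.
\]
If $\kappa_*<\kappa<1$, then on almost every $C^r$ domain there is a constant $C$ such that
\begin{equation}\label{holder}
\|\nabla u\|_\Gamma\le C\|u\|_\Gamma^{1-\kappa}\|u\|_{\B^s(\Omega)}^{\kappa}\qquad\text{for all }u\in\B^s(\Omega).
\end{equation}
If $0\le\kappa<\kappa_*$, then \eqref{holder} fails on every $C^r$ domain, even with $\dn u$ in place of $\nabla u$.
\end{enumerate}
\end{theorem}

In the first case of (i), the pairs $(g,h)$ attained by functions in $\B^s(\Omega)$ form the graph of a linear map. For example, $(0,1)$ is not attained. In (ii), $\kappa_*=1/s$ once $d$ is large. This is the exponent that ordinary interpolation gives for a \emph{tangential} derivative.

The second theorem shows how smooth the boundary must be in \cite[Theorem 2.1]{BGL}.

\begin{theorem}\label{thm2}
Let $r>4$ be a noninteger, let $u$ solve \eqref{bvp} with $f=1$ and $g=h=0$, and put $s_*=r-(d-3)/2$.
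\begin{enumerate}
\item[(i)] On every $C^r$ domain, $u\in\B^s(\Omega)$ for $0\le s<s_*$.
\item[(ii)] On almost every $C^r$ domain, $u\notin\B^s(\Omega)$ for every $s\ge0$ with $s>s_*$. If in addition $s\le r+1$, then as $B\to\infty$,
\[
\mathcal E_s(B):=\inf_{\|v\|_{\B^s(\Omega)}\le B}\|u-v\|_\Omega=B^{-\frac{r+3/2}{s-s_*}+o(1)}.
\]
\end{enumerate}
\end{theorem}

Thus the threshold for the conclusion $u\in\B^{4+s}(\Omega)$ of \cite{BGL} is $r=s+(d+5)/2$. In particular, for $\B^6(\Omega)$ it is $r=(d+9)/2$. Moreover, let $d>2r-3$ and $\varepsilon>0$. By \eqref{net}, on almost every $C^r$ domain,
\[
\inf_{m\ge1}\ \inf_{v\in\mathcal F_m(B)}\|u-v\|_\Omega\ge c\,B^{-\frac{2r+3}{d+3-2r}-\varepsilon}\qquad(B\ge1).
\]
For fixed $r$, the weights needed to approximate a uniformly loaded plate therefore suffer from the curse of dimensionality, whatever the width.

The third theorem concerns solutions that do lie in $\B^6(\Omega)$.

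\begin{theorem}\label{thm3}
Let $3\le r<(d+5)/2$ and
\[
0<\theta<\theta_*:=\frac67\min\Big\{\frac23,\ 1-\frac{2r}{d+5}\Big\}.
\]
There is $c_0=c_0(d)$ such that the following holds on almost every $C^r$ domain. Let $u^*\in\B^6(\Omega)$ solve \eqref{bvp}, let $B\ge c_0\|u^*\|_{\B^6(\Omega)}$, $m\ge1$ and $n\ge2$. Let $\varphi^*$ be any measurable choice of minimizer of the reduced loss $\cL_n$ over $\mathcal F_m(B)^2$. Put
\begin{align*}
\mathrm{Err}(\varphi)={}&\|\varphi_0-u^*\|_{H^1(\Omega)}^2+\|\varphi_1-\Delta u^*\|_\Omega^2\\
&+\|\Delta\varphi_1-\Delta^2u^*\|_\Omega^2+\|\dn\varphi_0-h\|_\Gamma^2 .
\end{align*}
Then, with the expectation taken over the sample points,
\[
\E\,\mathrm{Err}(\varphi^*)\le CB^2\Big(m^{-1-\frac2{3d}}+\frac{\log^3n}{n}\Big)^{\theta},
\]
where $C$ depends only on $\Omega$, $\theta$ and $\lambda$. In particular, if $3\le r\le(d+5)/5$, then
\begin{equation}\label{rate}
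\E\,\mathrm{Err}(\varphi^*)\le CB^2\big(m^{-(\frac12+\frac1{3d})}+n^{-\frac12}\big).
\end{equation}
\end{theorem}

The bound \eqref{rate} controls all the quantities in \cite[Theorem 2.2]{BGL}, at rates that are at least as good, and it also recovers the unobserved datum $h$. The gain from $n^{-1/4}$ to $n^{-1/2}$ comes from a standard fast-rate argument; the new point is the missing boundary condition. Some restriction on the smoothness is necessary. On a $C^\infty$ domain, the data $(f,g,h)=(0,0,0)$ and $(0,0,1)$ have different smooth solutions and the same reduced loss.

\section{Trace estimates and solution existence}\label{s3}
The idea is to regard the random boundary as a random sample from a thin layer around a surface. Barron balls are small enough for this sample to control the variation of a function across the layer, and that variation controls the gradient.

\subsection{Sampling on the boundary}
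We use the following inequality. It is of a known type, and its proof adapts the multiscale use of Maurey's method in \cite{Bou,HR}; see also \cite{RV}. Since we need variables that are not identically distributed, we prove it in Appendix~\ref{appA}.

\begin{lemma}\label{lem:sample}
Let $X_1,\dots,X_N$, $N\ge2$, be independent random elements of a measurable space. Let $\mu$ be the sum of their laws and $\mu_N=\sum_i\delta_{X_i}$. Let $\mathcal D$ be a family of measurable functions with values in $[-1,1]$ that contains an $N^{-1/2}$-net, in the uniform norm, with at most $J$ elements, where $J\ge2$. Then there is a random variable $R\ge0$ with $\E R\le C_0\log^2N\log J$ such that
\[
\int F^2\,d\mu\le C_0\int F^2\,d\mu_N+R
\]
for all $F$ in the uniformly closed convex hull of $\mathcal D$. Here $C_0$ is an absolute constant.
\end{lemma}

All three theorems rest on the next estimate.

\begin{lemma}\label{lem:key}
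Let $0<a\le r$ and $b>1$. On almost every $C^r$ domain there are $C$ and $\ell_0$ such that, for all $\ell\ge\ell_0$ and $u\in\B^a\cap\B^b$,
\begin{equation}\label{key}
\tau_\ell\|\nabla u\|_\Gamma\le C\Big(\|u\|_\Gamma+\ell^3\,2^{-(a+D)\ell}\|u\|_{\B^a}+\tau_\ell^{\,b}\|u\|_{\B^b}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Cover $\partial\Omega_0$ by finitely many sets $\gamma(V)$. Here $V\subset\R^{d-1}$ is an open cube, and $\gamma$ is a $C^r$ graph parametrization of $\partial\Omega_0$ over a coordinate hyperplane, defined on a neighborhood of $\overline V$. It suffices to estimate $\nabla u$ on $\Psi(V)$, where $\Psi=\Phi\circ\gamma$. Uniformly over all outcomes, $\Psi$ is bounded in $C^r$ and surface measure is comparable to Lebesgue measure in this chart.

\emph{Step 1: independent points.}
Put $\delta=2^{1-\ell}$, $\tau=\tau_\ell$ and $L=\lceil r\rceil$. For $w\in W=[0,(L+1)\delta)^{d-1}$, let
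\[
\Lambda_w=V\cap\big(w+(L+1)\delta\,\mathbb Z^{d-1}\big).
\]
For $\ell\ge\ell_0$, this set has $N\asymp\delta^{-2D}$ elements, and the points
\[
y_{x,j}=\gamma(x+j\delta e_1),\qquad x\in\Lambda_w,\quad 0\le j\le L,
\]
are well defined. They are $\delta$-separated in the maximum norm.

Let $k(x,j)$ be a lattice point nearest to $2^\ell y_{x,j}$. The bump $\beta(2^\ell\cdot-k(x,j))$ equals $1$ at $y_{x,j}$ and vanishes at all the other points. Condition on all coefficients in \eqref{Phi} except the vectors $\zeta_{\ell,k(x,j)}$, and denote the conditional expectation by $\E'$. Then
\begin{equation}\label{indep}
\Phi(y_{x,j})=z_{x,j}+\tau\zeta_{\ell,k(x,j)},
\end{equation}
with fixed centers $z_{x,j}$. So these points are independent, and each is uniform in a cube $Q_{x,j}$ of side $2\tau$.

\emph{Step 2: finite differences.}
Define
\[
Z_x(u)=\sum_{j=0}^L(-1)^j\binom Lj u\big(\Phi(y_{x,j})\big).
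\]
On $[0,1]^d$, the unit ball of $\B^a$ lies in the uniformly closed convex hull of the symmetric family
\[
\mathcal A=\{\jx^{-a}\cos(\xi\cdot x+\vartheta):\ \xi\in\R^d,\ \vartheta\in[0,2\pi]\}.
\]
The function $t\mapsto\xi\cdot\Psi(x+te_1/\jx)+\vartheta$ has its derivative bounded in $C^{r-1}$, uniformly in $\xi$. Its cosine is therefore bounded in $C^r$. Taking an $L$-th difference with step $\delta\jx$ gives, for every outcome,
\begin{equation}\label{small}
|Z_x(v)|\le C_1\jx^{-a}\min\{1,(\delta\jx)^r\}\le C_1\delta^a\qquad(v\in\mathcal A).
\end{equation}
The last inequality uses $a\le r$.

For $0<\varepsilon<\frac12$, the family $\mathcal A$ has an $\varepsilon$-net on $[0,1]^d$ with at most $\varepsilon^{-C}$ elements. Indeed, its members with $\jx^a\ge2/\varepsilon$ are within $\varepsilon$ of each other, and the remaining ones depend in a uniformly Lipschitz way on $(\xi,\vartheta)$.

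We apply Lemma~\ref{lem:sample}, conditionally, to the independent elements
\[
X_x=\big(x,(\zeta_{\ell,k(x,j)})_{0\le j\le L}\big),\qquad x\in\Lambda_w,
\]
and to the functions $X_x\mapsto Z_x(v)/(C_1\delta^a)$, $v\in\mathcal A$. A $c\delta^{a+D}$-net of $\mathcal A$ gives an $N^{-1/2}$-net of these functions, so $\log J\le C\ell$. We obtain, simultaneously for all $u\in\B^a$,
\begin{equation}\label{disc}
\sum_{x\in\Lambda_w}\E'Z_x(u)^2\le C_0\sum_{x\in\Lambda_w}Z_x(u)^2+\delta^{2a}R_{\ell,w}\|u\|_{\B^a}^2,
\end{equation}
with $\E R_{\ell,w}\le C\ell^3$. We take $R_{\ell,w}$ to be the least nonnegative number for which \eqref{disc} holds. It is a supremum over a countable dense subset of the unit ball of $\B^a$, and so it is jointly measurable in $w$ and the coefficients.

\emph{Step 3: variance controls the gradient.}
The summands of $Z_x(u)$ are conditionally independent. Hence
\[
\E'Z_x(u)^2\ge\operatorname{Var}_Q u,\qquad Q=Q_{x,0},
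\]
where the variance refers to the uniform measure on $Q$. Let $p\in Q$, and let $P$ be the Taylor polynomial of $u$ at $p$ of degree $\lceil b\rceil-1\ge1$. Since
\[
\Big|e^{it}-\sum_{j<\lceil b\rceil}\frac{(it)^j}{j!}\Big|\le C|t|^b,
\]
we have $|u-P|\le C\tau^b\|u\|_{\B^b}$ on $Q$. All norms on the polynomials of this degree modulo constants are equivalent. After scaling, this gives $\tau^2|\nabla P(p)|^2\le C\operatorname{Var}_QP$. Taking $p=\Psi(x)$, we find
\begin{equation}\label{var}
\tau^2|\nabla u(\Psi(x))|^2\le C\,\E'Z_x(u)^2+C\tau^{2b}\|u\|_{\B^b}^2 .
\end{equation}

\emph{Step 4: averaging over the shift.}
Sum \eqref{var} over $x\in\Lambda_w$, use \eqref{disc}, and integrate over $w\in W$. We have $\int_W\sum_{x\in\Lambda_w}F(x)\,dw=\int_VF$ and $\int_VZ_x(u)^2dx\le C\|u\|_\Gamma^2$. Since $|W|\asymp\delta^{2D}$, it follows that
\[
\tau^2\int_V|\nabla u(\Psi(x))|^2dx\le C\Big(\|u\|_\Gamma^2+\delta^{2a+2D}R_\ell\|u\|_{\B^a}^2+\tau^{2b}\|u\|_{\B^b}^2\Big),
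\]
where $R_\ell$ is the mean of $R_{\ell,w}$ over $W$. Finally, $\E\sum_{\ell\ge\ell_0}\ell^{-6}R_\ell<\infty$. Thus $\sup_\ell\ell^{-6}R_\ell$ is almost surely finite, which proves \eqref{key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
We first prove \eqref{holder}. By homogeneity, we may assume that $\|u\|_{\B^s(\Omega)}=1$, and we extend $u$ to $\R^d$ with $\|u\|_{\B^s}\le2$. Apply Lemma~\ref{lem:key} with $a=b=s$. The condition $\kappa>\kappa_*$ means that $1/\kappa<s$ and $r/\kappa<s+D$. Therefore
\[
\|\nabla u\|_\Gamma\le C\big(\tau_\ell^{-1}\|u\|_\Gamma+\tau_\ell^{1/\kappa-1}\big)\qquad(\ell\ge\ell_0).
\]
The ratios $\tau_{\ell}/\tau_{\ell+1}$ are bounded, and $\|u\|_\Gamma\le C$. So if $\|u\|_\Gamma>0$, we can choose $\ell\ge\ell_0$ with $\tau_\ell\asymp\|u\|_\Gamma^\kappa$. If $\|u\|_\Gamma=0$, we let $\ell\to\infty$. This proves \eqref{holder}. It also proves the first assertion of (i) for $s\le r$. The case $s>r$ follows from $\B^s\subset\B^r$.

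Now let $\Omega$ be any $C^r$ domain. The functions $M^{-s}\cos(Mx_1)$ and $M^{-s}\sin(Mx_1)$, $M\ge1$, are bounded in $\B^s(\Omega)$ by \eqref{cutoff}. Their traces are $O(M^{-s})$, and at least one of them satisfies $\|\dn u\|_\Gamma\ge cM^{1-s}$. Hence \eqref{holder}, with $\dn u$ on the left, forces $\kappa\ge1/s$.

For the other obstruction, write $\Gamma$ near one of its points as $x_d=\psi(x')$, with $\psi\in C_c^r(\R^{d-1})$. Let $\chi$ be a smooth cutoff supported in that neighborhood and equal to $1$ near the point. The $L$-th differences of $\psi$ with a small step $y$ are $O(|y|^r)$ in $L^2$. By the Plancherel and Cauchy--Schwarz inequalities,
\begin{equation}\label{dyadic}
\int_{2^j\le\langle\xi'\rangle<2^{j+1}}\langle\xi'\rangle^s|\hat\psi(\xi')|\,d\xi'\le C2^{j(s+D-r)}\qquad(j\ge0).
\end{equation}

If $r>s+D$, these bounds are summable. Then $\chi(x)(x_d-\psi(x'))$ lies in $\B^s$ by \eqref{cutoff}. It vanishes on $\Gamma$ and its normal derivative does not, which completes (i).

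If $r<s+D$, let $\psi_M$ be a smooth truncation of $\psi$ to frequencies $|\xi'|\lesssim M$. Then $\|\psi-\psi_M\|_\infty\le CM^{-r}$ and $\nabla\psi_M\to\nabla\psi$ uniformly. For large $M$, the function $u_M=\chi(x)(x_d-\psi_M(x'))$ satisfies
\[
\|u_M\|_{\B^s}\le CM^{s+D-r},\qquad\|u_M\|_\Gamma\le CM^{-r},\qquad\|\dn u_M\|_\Gamma\ge c .
\]
So \eqref{holder}, with $\dn u$ on the left, forces $r(1-\kappa)\le\kappa(s+D-r)$. That is, $\kappa\ge r/(s+D)$. \qed

\subsection{The uniformly loaded plate}
A solution with zero clamped data is smoother than the boundary. Gains of this kind are known in the Sobolev scale \cite{MS}. Appendix~\ref{appB} gives a short proof of the version we need.

\begin{lemma}\label{lem:reg}
Let $r>4$ be a noninteger and $\Omega$ a $C^r$ domain. The solution $u$ in Theorem~\ref{thm2} belongs to $C^{r+1}(\overline\Omega)$, and to $H^\sigma(\Omega)$ for all $\sigma<r+\frac32$.
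\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
Note that $s_*=r+1-D=r+\frac32-\frac d2$. Extend $u$ to an element of $H^\sigma(\R^d)$, with $\sigma<r+\frac32$. The embedding $H^\sigma\subset\B^s$ for $s<\sigma-d/2$ gives (i).

Let $s\ge0$ and $s>s_*$. Truncating the extension to $|\xi|\le M$ produces an $L^2$ error $O(M^{-\sigma})$ and a $\B^s$ norm $O(M^{s+d/2-\sigma})$. Thus, for large $B$,
\[
\mathcal E_s(B)\le CB^{-\sigma/(s+d/2-\sigma)}.
\]
Letting $\sigma\uparrow r+\frac32$ gives the upper bound in (ii).

For the lower bound, assume also that $s\le r+1$. Fix a domain on which Lemma~\ref{lem:key} holds with $a=r$ and $b=r+D$. We shall apply that lemma to a smooth substitute for a first derivative of $u$.

First, $\nabla^2u$ does not vanish identically on $\Gamma$. Otherwise $\Delta u$ would have zero boundary values and Laplacian $1$, so it would be negative in $\Omega$. This contradicts $\int_\Omega\Delta u=\int_\Gamma\dn u=0$. Choose $x_0\in\Gamma$ and $i$ with $\nabla\partial_iu(x_0)\ne0$.

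Take a smooth cutoff $\chi$ equal to $1$ near $x_0$, and a closed ball $U$ around a short inner normal vector at $x_0$, such that
\[
x+ty\in\Omega\qquad\text{for }x\in\Gamma\cap\operatorname{supp}\chi,\ y\in U,\ 0<t\le1 .
\]
Let $K$ be smooth and supported in $U$, with integral $1$ and vanishing moments of orders $1,\dots,\lfloor r\rfloor$. For $M\ge1$, set
\[
K_Mv(x)=\int v(x+y/M)K(y)\,dy .
\]
Near $\Gamma\cap\operatorname{supp}\chi$, this uses only the values of $v$ in $\Omega$. We know that $\partial_iu\in C^r(\overline\Omega)$ vanishes on $\Gamma$. Taylor's formula therefore gives, uniformly on $\Gamma\cap\operatorname{supp}\chi$,
\begin{equation}\label{moll}
\partial_iK_Mu=O(M^{-r}),\qquad\nabla\partial_iK_Mu\to\nabla\partial_iu\quad(M\to\infty).
\end{equation}

Suppose that $\mathcal E_s(B)<M^{-r-3/2}$. Choose $v$ with $\|v\|_{\B^s}\le2B$ and $\|v-u\|_\Omega\le M^{-r-3/2}$. The trace inequality
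\begin{equation}\label{trace}
\|F\|_\Gamma^2\le C\|F\|_\Omega\|F\|_{H^1(\Omega)}
\end{equation}
and Young's convolution inequality give
\[
\|\nabla^jK_M((v-u)1_\Omega)\|_\Gamma\le CM^{j+1/2}M^{-r-3/2}\qquad(j=1,2).
\]
Put $\tilde v=\chi\,\partial_iK_Mv$. Together with \eqref{moll}, this shows that for large $M$,
\[
\|\tilde v\|_\Gamma\le CM^{-r},\qquad\|\nabla\tilde v\|_\Gamma\ge c .
\]
The rapid decay of $\hat K$ and \eqref{cutoff} also give
\[
\|\tilde v\|_{\B^t}\le C_tM^{t+1-s}B\qquad\text{for }t\ge r .
\]

Fix $0<\varepsilon<\frac12$, and choose $\ell$ with $2^\ell\asymp M^{1-\varepsilon}$. Then $\tau_\ell\le CM^{-2}$, and \eqref{key} applied to $\tilde v$ yields
\[
c\le C\Big(\ell^2M^{-r\varepsilon}+\ell^5M^{s_*-s+D\varepsilon}B+M^{3-r-D-s}B\Big).
\]
The first term tends to zero, and the third is at most the second. Hence, for large $M$,
\[
\mathcal E_s(B)<M^{-r-3/2}\quad\Longrightarrow\quad B\ge cM^{s-s_*-(D+1)\varepsilon}.
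\]
As $\varepsilon$ is arbitrary, this is the lower bound in (ii). In particular, $\mathcal E_s(B)>0$ for all $B$, so $u\notin\B^s(\Omega)$. For $s>r+1$, use $\B^s\subset\B^{r+1}$ and $r+1>s_*$.
\end{proof}

\section{Error bounds with one boundary condition}\label{s4}
We follow the plan of \cite{BGL}: a coercivity estimate reduces the error to the loss, which is then split into approximation and sampling errors. Take $c_0\ge1$. By homogeneity we may assume that $B=1$, so that $\|u^*\|_{\B^6(\Omega)}\le1$.

\subsection{Coercivity of the reduced loss}

\begin{lemma}\label{lem:coer}
Let $r$ and $\theta$ be as in Theorem~\ref{thm3}. On almost every $C^r$ domain,
\[
\mathrm{Err}(\varphi)\le C\cL(\varphi)^\theta\qquad\text{for all }m\text{ and all }\varphi\in\mathcal F_m(1)^2,
\]
with $C$ independent of $m$ and $u^*$.
\end{lemma}

\begin{proof}
Define $\kappa$ by $\theta=\frac67(1-\kappa)$. Then $\max\{\frac13,\frac r{3+D}\}<\kappa<1$. So Theorem~\ref{thm1}(ii) applies with this $\kappa$ and some $s<3$ close to $3$.

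Put $v_0=\varphi_0-u^*$, $v_1=\varphi_1-\Delta u^*$, $A=\|v_1\|_\Omega$ and $\varepsilon=\cL(\varphi)^{1/2}\le C$. By the definition of $\cL$,
\[
\|\Delta v_1\|_\Omega+\|\Delta v_0-v_1\|_\Omega+\|v_0\|_\Gamma\le C\varepsilon .
\]
By \eqref{net}, $\|v_0\|_{\B^s(\Omega)}\le C$. Therefore \eqref{holder} supplies the missing boundary term:
\begin{equation}\label{missing}
\|\dn v_0\|_\Gamma\le C\varepsilon^{1-\kappa}.
\end{equation}
Integration by parts gives
\[
\|\nabla v_0\|_\Omega^2\le\|v_0\|_\Omega\|\Delta v_0\|_\Omega+\|v_0\|_\Gamma\|\dn v_0\|_\Gamma .
\]
With Friedrichs' inequality $\|v_0\|_\Omega\le C(\|\nabla v_0\|_\Omega+\|v_0\|_\Gamma)$, we obtain
\begin{equation}\label{H1}
\|v_0\|_{H^1(\Omega)}\le C(A+\varepsilon^{1-\kappa}).
\end{equation}

Since $\|v_1\|_{H^3(\Omega)}\le C$, interpolation gives $\|v_1\|_{H^j(\Omega)}\le CA^{1-j/3}$ for $j=1,2$. By \eqref{trace},
\[
\|v_1\|_\Gamma\le CA^{5/6},\qquad\|\nabla v_1\|_\Gamma\le CA^{1/2}.
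\]
As in \cite[Lemma 3.4]{BGL}, we now use Green's formula:
\begin{align*}
A^2&=(v_1-\Delta v_0,v_1)_\Omega+(v_0,\Delta v_1)_\Omega+(\dn v_0,v_1)_\Gamma-(v_0,\dn v_1)_\Gamma\\
&\le C\big(\varepsilon A+\varepsilon^{2-\kappa}+\varepsilon^{1-\kappa}A^{5/6}+\varepsilon A^{1/2}\big).
\end{align*}
Young's inequality yields
\[
A^2\le C\big(\varepsilon^{2-\kappa}+\varepsilon^{12(1-\kappa)/7}+\varepsilon^{4/3}\big)\le C\varepsilon^{2\theta},
\]
because $2\theta=12(1-\kappa)/7$ is the smallest of the three exponents. Together with \eqref{missing}, \eqref{H1} and $\|\Delta v_1\|_\Omega\le\varepsilon$, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
We use the approximation result \cite[Lemma 4.1]{BGL}. It states that there is $c=c(d)$ such that, for each $v\in\B^4((0,1)^d)$ and each $m$, some $v_m\in\mathcal F_m(c\|v\|_{\B^4})$ satisfies
\[
\|v-v_m\|_{H^3((0,1)^d)}\le c\|v\|_{\B^4}\,m^{-(\frac12+\frac1{3d})}.
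\]
Apply it to extensions of $u^*$ and $\Delta u^*$. If $c_0$ is large enough, we obtain a deterministic pair $\bar\varphi\in\mathcal F_m(1)^2$ with
\[
\cL(\bar\varphi)\le Cm^{-1-\frac2{3d}}.
\]

Let $\mathcal N=\{\pm\sigma_3(\omega\cdot x+t):|\omega|_1=1,\ |t|\le1\}$. The three residuals in \eqref{loss} lie, respectively, in the convex hulls of
\[
\{\Delta\nu-f:\nu\in\mathcal N\},\qquad\{\Delta\nu-\nu':\nu,\nu'\in\mathcal N\},\qquad\{\nu-g:\nu\in\mathcal N\}.
\]
These families are uniformly bounded. They depend in a Lipschitz way, in the uniform norm, on finitely many bounded parameters. After normalization they therefore have $n^{-1/2}$-nets with $\log J\le C\log n$. Applying Lemma~\ref{lem:sample} to each of them gives
\[
\cL(\varphi)\le C_0\cL_n(\varphi)+R/n\quad\text{for all }\varphi\in\mathcal F_m(1)^2,\qquad\E R\le C\log^3n .
\]
Since $\cL_n(\varphi^*)\le\cL_n(\bar\varphi)$ and $\E\cL_n(\bar\varphi)=\cL(\bar\varphi)$, we conclude that
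\[
\E\cL(\varphi^*)\le C\Big(m^{-1-\frac2{3d}}+\frac{\log^3n}n\Big).
\]
Lemma~\ref{lem:coer} and Jensen's inequality give the first assertion. If $r\le(d+5)/5$, then $\theta_*\ge18/35>1/2$. Any $\theta\in(\frac12,\theta_*)$ then gives \eqref{rate}. \qed

\section{Conclusion}
On almost every $C^r$ domain with $r<s+(d-1)/2$, where $r,s>1$, a function in $\B^s$ has only one free boundary datum. This limits the existence theory, because even a uniformly loaded plate needs about $d/2$ derivatives of the boundary to lie in $\B^6$. It also strengthens the error analysis, because for $3\le r\le(d+5)/5$ a solution that does lie in $\B^6$ is recovered from one boundary condition, at the rates previously proved with two.

We have not settled the endpoints $r=s+D$, $\kappa=\kappa_*$ and $s=s_*$, nor the optimal exponent in \eqref{holder} for $s>r$. We do not claim that $\theta_*$ is optimal. Our statements concern exponents, and we have not estimated how the constants depend on $d$ or on the amplitude $\eta$. It would be interesting to find explicit domains that attain $\kappa_*$.

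\appendix
\section{Proof of Lemma \ref{lem:sample}}\label{appA}
Let $\mathcal D_0$ be the net. Every $F$ in the closed convex hull of $\mathcal D$ is within $2N^{-1/2}$ of the convex hull of $\mathcal D_0$. Both $\mu$ and $\mu_N$ have mass $N$. After a change of constants, it therefore suffices to treat $F$ in the convex hull of $\mathcal D_0$.

For $1\le j\le j_*=\lceil\frac12\log_2N\rceil$, put
\[
t_j=2^{-j},\qquad k_j=\lceil32\,t_j^{-2}\log(8N)\rceil .
\]
Let $\mathcal G_j$ be the set of averages of $k_j$ elements of $\mathcal D_0$, with repetitions allowed. It has at most $J^{k_j}$ members. For $G\in\mathcal G_j$, let $A_{j,G}=\{|G|>3t_j/4\}$, and define
\[
T=\max_{j,\,G\in\mathcal G_j}\big(\tfrac12\mu(A_{j,G})-\mu_N(A_{j,G})-k_j\log J-j\big)_+ .
\]
For any fixed set $A$, independence gives $\E e^{-\mu_N(A)}\le e^{-(1-1/e)\mu(A)}\le e^{-\mu(A)/2}$. By Markov's inequality and a union bound, $\mathbb P(T>t)\le\sum_je^{-j-t}\le e^{-t}$. Hence $\E T\le1$.

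Now fix the sample, $F$ and $j$. Draw $k_j$ elements of $\mathcal D_0$ independently, according to the convex weights of $F$, and let $G$ be their average. By Hoeffding's inequality, each point belongs to
\[
S=\{|G-F|>t_j/4\}
\]
with probability at most $2\exp(-k_jt_j^2/32)\le1/(4N)$. So some $G\in\mathcal G_j$ satisfies $(\mu+\mu_N)(S)\le\frac12$. For this $G$ we have $\mu_N(S)=0$, since $\mu_N$ takes integer values. Moreover,
\[
\{|F|>t_j\}\subset A_{j,G}\cup S,\qquad A_{j,G}\setminus S\subset\{|F|>t_j/2\}.
\]
It follows that
\begin{equation}\label{level}
\mu\{|F|>t_j\}\le\tfrac12+2\mu_N\{|F|>t_j/2\}+2(k_j\log J+j+T).
\end{equation}
We also have the pointwise inequalities
\[
F^2\le\frac1N+4\sum_jt_j^2\,1_{\{|F|>t_j\}},\qquad\sum_jt_j^2\,1_{\{|F|>t_j/2\}}\le6F^2 .
\]
Multiplying \eqref{level} by $4t_j^2$ and summing over $j$ gives
\[
\int F^2d\mu\le48\int F^2d\mu_N+C\big(\log^2N\log J+T\big).
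\]
Since $T$ does not depend on $F$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:reg}}\label{appB}
We use the following form of Schauder theory on a $C^r$ domain, with $r>4$ a noninteger. The clamped problem with smooth load and zero boundary data has its solution in $C^r(\overline\Omega)$ \cite[Theorem 2.19]{GGS}. For noninteger $t\in(2,r]$, the Poisson problem with right-hand side in $C^{t-2}(\overline\Omega)$ and boundary values in $C^t(\Gamma)$ has its solution in $C^t(\overline\Omega)$ \cite[Chapter 6]{GT}.

Put $p=\Delta u$, so that $\Delta p=1$. Let $\rho\in C^r(\overline\Omega)$ solve $\Delta\rho=1$ with $\rho|_\Gamma=0$. Hopf's lemma gives $\dn\rho>0$. The function
\[
z=\nabla\rho\cdot\nabla u-\tfrac12\rho p
\]
vanishes on $\Gamma$. In its Laplacian the terms containing $\nabla p$ cancel:
\[
\Delta z=2\nabla^2\rho:\nabla^2u-\tfrac12(p+\rho)\in C^{r-2}(\overline\Omega).
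\]
Hence $z\in C^r(\overline\Omega)$. Since $\nabla u=0$ on $\Gamma$, we have $\nabla^2u=p\,\boldsymbol n\otimes\boldsymbol n$ there, and so $\dn z=\frac12p\,\dn\rho$. Therefore $p|_\Gamma\in C^{r-1}(\Gamma)$, which gives $p\in C^{r-1}(\overline\Omega)$. Finally, $\partial_iu$ vanishes on $\Gamma$ and has Laplacian $\partial_ip\in C^{r-2}(\overline\Omega)$. Thus $\partial_iu\in C^r(\overline\Omega)$ for every $i$, that is, $u\in C^{r+1}(\overline\Omega)$.

Let $\varrho(x)=\operatorname{dist}(x,\Gamma)$. Each $\partial_iu$ is biharmonic, and so is its Taylor polynomial of degree $\lfloor r\rfloor$ at an interior point. Interior estimates for the difference give
\[
|\nabla^ju|\le C_j\varrho^{\,r+1-j}\qquad\text{for integers }j>r+1 .
\]
Fix an integer $k>r+\frac32$. Near a boundary point, choose an inward direction $e$ with $\varrho(x+te)\ge c(\varrho(x)+t)$ for small $t>0$, and set
\[
u_t(x)=\sum_{j=1}^k(-1)^{j+1}\binom kj u(x+jte).
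\]
Then $u-u_t$ is a $k$-th difference of $u$. We estimate it by the $C^{r+1}$ norm where $\varrho\le t$, and by the bound on $\nabla^ku$ elsewhere. This gives
\[
t^{-k}|u-u_t|+\sum_{j\le k}|\nabla^ju_t|\le C(\varrho+t)^{r+1-k}.
\]
The right-hand side has $L^2$ norm $O(t^{r+3/2-k})$. Using a partition of unity, we can therefore write $u$, for every small $t$, as a sum of a function of $L^2(\Omega)$ norm $O(t^{r+3/2})$ and a function of $H^k(\Omega)$ norm $O(t^{r+3/2-k})$. Real interpolation between $L^2(\Omega)$ and $H^k(\Omega)$ gives $u\in H^\sigma(\Omega)$ for every $\sigma<r+\frac32$. \qed

\begin{thebibliography}{99}
\bibitem{BGL} M. Bai, K. Gai and S. Lu, \emph{A mixed residual method for biharmonic equations in spectral Barron spaces}, arXiv:2607.23080 (2026).
\bibitem{Barron} A. R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory \textbf{39} (1993), 930--945.
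\bibitem{Bou} J. Bourgain, \emph{An improved estimate in the restricted isometry problem}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.
\bibitem{CHYZ} Z. Chen, L. Huang, M. Yang and S. Zhou, \emph{Regularity of second-order elliptic PDEs in spectral Barron spaces}, arXiv:2602.19381 (2026).
\bibitem{CLLZ} Z. Chen, J. Lu, Y. Lu and S. Zhou, \emph{A regularity theory for static Schr\"odinger equations on $\R^d$ in spectral Barron spaces}, SIAM J. Math. Anal. \textbf{55} (2023).
\bibitem{CLT} M. Choulli, S. Lu and H. Takase, \emph{Functional analysis and partial differential equations in spectral Barron spaces}, arXiv:2507.06778 (2025).
\bibitem{EW} W. E and S. Wojtowytsch, \emph{Some observations on high-dimensional partial differential equations with Barron data}, arXiv:2012.01484 (2020).
\bibitem{EY} W. E and B. Yu, \emph{The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems}, Commun. Math. Stat. \textbf{6} (2018), 1--12.
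\bibitem{Ek} F. Ekstr\"om, \emph{Fourier dimension of random images}, Ark. Mat. \textbf{54} (2016).
\bibitem{GGS} F. Gazzola, H.-C. Grunau and G. Sweers, \emph{Polyharmonic Boundary Value Problems}, Lecture Notes in Math. 1991, Springer, 2010.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{GS} M. Goldberg and D. Stolyarov, \emph{Restrictions of higher derivatives of the Fourier transform}, Trans. Amer. Math. Soc. Ser. B \textbf{7} (2020).
\bibitem{HR} I. Haviv and O. Regev, \emph{The restricted isometry property of subsampled Fourier matrices}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2169, Springer, 2017.
\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. \textbf{27} (1992), 217--238.
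\bibitem{JW} A. Jonsson and H. Wallin, \emph{Function Spaces on Subsets of $\R^n$}, Harwood, 1984.
\bibitem{LTYZ} L. Li, X.-C. Tai, J. Yang and Q. Zhu, \emph{A priori error estimate of deep mixed residual method for elliptic PDEs}, J. Sci. Comput. \textbf{98} (2024).
\bibitem{MIM} L. Lyu, Z. Zhang, M. Chen and J. Chen, \emph{MIM: A deep mixed residual method for solving high-order partial differential equations}, J. Comput. Phys. \textbf{452} (2022), 110930.
\bibitem{MS} V. G. Maz'ya and T. O. Shaposhnikova, \emph{Theory of Sobolev Multipliers}, Springer, 2009.
\bibitem{MW} O. C. McGehee and G. S. Woodward, \emph{Continuous manifolds in $\R^n$ that are sets of interpolation for the Fourier algebra}, Ark. Mat. \textbf{20} (1982).
\bibitem{PV} P. Petersen and F. Voigtlaender, \emph{Optimal learning of high-dimensional classification problems using deep neural networks}, arXiv:2112.12555 (2021).
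\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis, \emph{Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys. \textbf{378} (2019), 686--707.
\bibitem{RV} M. Rudelson and R. Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math. \textbf{61} (2008), 1025--1045.
\bibitem{W} S. Wojtowytsch, \emph{Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method}, arXiv:2607.25100 (2026).
\end{thebibliography}

\end{document}
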